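\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Rh}{\widehat{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Multi-Kernel Regression with a Sublinear Number of Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The representer theorem of Aziznejad and Unser for multi-kernel regression with generalized total-variation (gTV) regularization bounds the number of active kernels by the number $M$ of samples. We prove that this number is much smaller when the samples are noisy. For all admissible kernels, all strictly convex losses of the residual, and data on a cube, every extreme solution of bounded gTV norm has $o(M)$ active kernels with high probability. Under Gaussian noise, the bound is $O(M^{d/(2s+d)})$ for kernels of smoothness $s$ on $\R^d$ and $O((\log M/\log\log M)^d)$ for Gaussian kernels. For least squares with Bessel or Gaussian kernels, we prove lower bounds that match up to a constant factor. Finally, we deduce that the solution is unique with high probability for random designs.
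\end{abstract}

\section{Introduction}

In regression, one observes
\begin{equation}\label{Eq:Model}
y_m=\theta_m+\epsilon_m,\qquad m=1,\ldots,M,
\end{equation}
where $\theta_m=f_0(x_m)$ is the value of an unknown function at a point $x_m\in\R^d$ and $\epsilon_m$ is random noise. A kernel method returns a linear combination of shifted kernels. The number of terms sets the cost of storing and evaluating the estimate, and keeping it small is the reason for using a sparsity-promoting regularizer. This paper is about how small it actually is.

\subsection{Representer Theorems}

Aziznejad and Unser \cite{AU} studied the problem
\begin{equation}\label{Pb:AU}
\min_{f=f_1+\cdots+f_N}\left(\sum_{m=1}^M \mathrm{E}(f(x_m),y_m)+\lambda\sum_{n=1}^N\|\mathrm{L}_n\{f_n\}\|_{\cM}\right).
\end{equation}
Here, $\mathrm{E}(\cdot,y)$ is nonnegative and strictly convex, $\|\cdot\|_\cM$ is the total-variation norm of measures, and each $\mathrm{L}_n$ is an admissible operator; in particular, it is invertible and shift-invariant, with a Green's function $\rho_n\in\mathcal{C}_0(\R^d)$. Their main theorem says that the solution set is nonempty, convex, and weak*-compact, and that its extreme points satisfy
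\begin{equation}\label{Eq:Expansion}
f_n=\sum_{l=1}^{M_n}a_{n,l}\,\rho_n(\cdot-z_{n,l}),\qquad \sum_{n=1}^N M_n\le M.
\end{equation}

This result descends from \cite{FJ,UFW}. There are versions for general convex regularizers \cite{Boyer,BC}, for sums of Banach spaces \cite{UA}, and for general continuous dictionaries, which cover Gaussian kernels \cite{Bach,Bartolucci}. When applied to \eqref{Pb:AU}, they all give a bound of order $M$. Kernel ridge regression also uses $M$ kernels, so these theorems do not account for the gain in sparsity that is observed numerically in \cite{AU}.

\subsection{Toward Fewer Active Kernels}

Smaller counts are known if the ground truth is itself sparse, the noise is small, and a dual certificate is nondegenerate \cite{DP,DBC}. Another approach goes through the degrees of freedom. Meyer and Woodroofe \cite{MW} used Stein's identity to bound the expected number of jumps in isotonic regression. The degrees of freedom of the LASSO are expressed through its active set in \cite{ZHT,TT}. Poon and Peyr\'e \cite{PP} computed them for least squares over measures, under a nondegeneracy assumption, and found that $k$ atoms contribute at most $(d+1)k$. We are not aware of an earlier sublinear bound for \eqref{Pb:AU} with a general ground truth.

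\subsection{Self-Regularization in Mixture Models}

The closest results concern a different estimator, the nonparametric maximum-likelihood estimator of a Gaussian mixture. Polyanskiy and Wu \cite{PW} showed that it has $O(\log M)$ atoms when $d=1$. Han, Shen, and Wu \cite{HSW} obtained the order $(\log M/\log\log M)^d$ for means in a cube. Both proofs rely on complex analysis.

Jiang \cite{Jiang} obtained $O((\log M/\log\log M)^d+\log M)$ atoms for a randomly reweighted likelihood. That proof bounds an exponential moment of the number of atoms through an injective change of variables whose Jacobian is exponential in this number. Our upper bounds follow the same principle. In \cite{Jiang}, the Jacobian is computed from the Hessian of the value function, and the fitted vectors are required to be close to a low-dimensional subspace. We use a different map and need neither ingredient. This is what allows for nonsmooth losses and gives sharp rates for kernels of finite smoothness.

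\subsection{Our Contribution}

We consider \eqref{Pb:AU} under the model \eqref{Eq:Model}, with $\mathrm{E}(u,y)=\ell(y-u)$ for an arbitrary strictly convex $\ell\ge0$. Let $K^+$ be the largest number of active kernels among the extreme solutions, and let $\Rh$ be their common gTV norm. Our main result (Theorem \ref{Thm:Main}) is that, for every noise density $q$ on $\R^M$ and all $t,R>0$,
\begin{equation}\label{Eq:Intro}
\E\left[(1+t)^{K^+}\mathbf{1}_{\{\Rh\le R\}}\right]\le\int_{\R^M}\sup_{v\in tR\cB}q(x-v)\,\mathrm{d}x,
\end{equation}
where $\cB\subset\R^M$ is the sampled gTV unit ball. The right-hand side involves neither the loss, nor $\lambda$, nor the ground truth. For data on a cube, Gaussian noise of fixed level, and fixed $R$, it replaces the bound $M$ in \eqref{Eq:Expansion} by $o(M)$ for all admissible kernels, by $O(M^{d/(2s+d)})$ for kernels of smoothness $s$, and by $O((\log M/\log\log M)^d)$ for Gaussian kernels.

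For least squares, we then determine the exact order of the number of active Bessel or Gaussian kernels, with no condition on $\Rh$ (Theorem \ref{Thm:Exact}). Hence, the last two rates cannot be improved. We also show that no sublinear bound holds for all data vectors, so that some randomness is necessary.

\subsection{Roadmap}

Section 2 collects the results that we quote. Section 3 describes how the solution depends on the data. Section 4 contains the upper and lower bounds. Section 5 treats the role of the noise, examples, and uniqueness. The longer proofs are in the appendices.

\section{Preliminaries}

We write $\Omega=[0,1]^d$, $\vol$ for the Lebesgue measure, and $c,C$ for positive constants that may change from line to line. The points $x_m$ are deterministic unless stated otherwise.

\subsection{Function Spaces and Kernels}

Fix $\rho_1,\ldots,\rho_N\in\mathcal{C}_0(\R^d)$. For a vector $w=(w_1,\ldots,w_N)$ of bounded Radon measures, we set
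\[
\|w\|_\cM=\sum_{n=1}^N\|w_n\|_\cM,\qquad f_w=\sum_{n=1}^N\rho_n*w_n,\qquad \Phi w=(f_w(x_m))_{m=1}^M .
\]
Given $\lambda>0$ and a strictly convex $\ell:\R\to[0,\infty)$, we study
\begin{equation}\label{Pb:Main}
\min_w\big(H(y-\Phi w)+\lambda\|w\|_\cM\big),\qquad H(r)=\sum_{m=1}^M\ell(r_m).
\end{equation}
For admissible operators, this is \eqref{Pb:AU} in the variables $w_n=\mathrm{L}_n\{f_n\}$. We view $w$ as a measure on $\{1,\ldots,N\}\times\R^d$. Its number of \emph{active kernels} is the cardinality of its support. Three families of kernels will serve as examples.
\begin{itemize}
\item \emph{Gaussian kernels} are $\rho_n(x)=\exp(-\gamma_n\|x\|_2^2)$ with $\gamma_n>0$. They are not admissible in \cite{AU}, but \eqref{Pb:Main} makes sense for them.
\item \emph{Bessel kernels} have the Fourier transform $b_n(\gamma_n^2+\|\omega\|_2^2)^{-s_n/2}$, with $b_n,\gamma_n>0$ and order $s_n>d$. They are positive, radially decreasing, H\"older continuous, and real-analytic away from the origin \cite{AS}.
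\item \emph{Monotone kernels} take values in $[0,1]$ and are either nonincreasing functions of $\|x\|_2$ or products of $[0,1]$-valued nonincreasing functions of the absolute values of the coordinates.
\end{itemize}

Smoothness is measured in the Besov space $B^s_{1,\infty}(\R^d)$. It consists of the $f\in L_1(\R^d)$ whose finite differences of a fixed order $k>s$ and step $z$ have $L_1$ norm $O(\|z\|_2^s)$. A Bessel kernel of order at least $s$ belongs to it, by the lifting property \cite[Section 2.3.8]{Triebel} applied to $\delta\in B^0_{1,\infty}$. We quote the following entropy estimate \cite[Section 3.3]{ET}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:Besov} If $s>d$ and $\eta>0$, then the restriction to $\Omega$ of the unit ball of $B^s_{1,\infty}(\R^d)$ is covered by at most $\exp(C\eta^{-d/s})$ balls of radius $\eta$ in $\mathcal{C}(\Omega)$, where $C=C(d,s)$.
\end{enumerate}

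\subsection{Noise Models}

The vector $\epsilon$ always has a density $q$. We say that the noise is \emph{Gaussian} if $\epsilon\sim\mathcal{N}(0,\sigma^2\mathrm{I})$. We say that it is \emph{regular} if the $\epsilon_m$ are i.i.d.\ with a density whose total variation, as a function on $\R$, is at most $1/\sigma$. Gaussian noise, Laplace noise of scale $\sigma$, and uniform noise on $[-\sigma,\sigma]$ are regular.

The Shtarkov integral \cite{Shtarkov} of a compact set $T\subset\R^M$ is
\[
\Sh(T)=\int_{\R^M}\sup_{v\in T}q(x-v)\,\mathrm{d}x,
\]
understood as the infimum of the integrals of Borel majorants. It is monotone in $T$, translation-invariant, and subadditive over unions. For Gaussian noise,
\begin{equation}\label{Eq:Wills}
\Sh(T)=\E\exp\Big(\sigma^{-2}\sup_{v\in T}\big(\langle\epsilon,v\rangle-\tfrac12\|v\|_2^2\big)\Big),
\end{equation}
which is a rescaled Wills functional. Let $\mathrm{w}(T)=\E\sup_{v\in T}\langle\xi,v\rangle$, where $\xi\sim\mathcal{N}(0,\mathrm{I})$. In the next three facts, the constants are absolute.
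\begin{enumerate}[label=(F\arabic*),start=2]
\item\label{F:Vitale} For Gaussian noise, $\log\Sh(T)\le\mathrm{w}(T)/\sigma$ \cite{McMullen,Vitale}.
\item\label{F:Dudley} If $T$ is covered by $N(\eta)$ Euclidean balls of radius $\eta$ for each $\eta>0$, then $\mathrm{w}(T)\le C\int_0^{\operatorname{diam}T}\sqrt{\log N(\eta)}\,\mathrm{d}\eta$ \cite[Section 8.1]{Vershynin}.
\item\label{F:VC} If $T$ consists of the vectors $(\mathbf{1}_A(x_m))_m$, where $A$ ranges over a class of VC dimension $k\ge1$, then $\mathrm{w}(T)\le C\sqrt{kM}$ \cite[Section 8.3]{Vershynin}. In $\R^d$, balls have VC dimension $d+1$ and axis-parallel boxes have VC dimension $2d$.
\end{enumerate}

\section{Geometry of the Solution Map}

We first recast \eqref{Pb:Main} as a problem in $\R^M$. The proofs require subsets of the available kernels, so we allow for a general dictionary.

\begin{definition}
A dictionary is a nonempty compact set $\cD\subset\R^M$. A representation of $u$ is a finite sum $u=\sum_ia_iv_i$ with $a_i\ge0$ and $v_i\in\cD$, and its cost is $\sum_ia_i$. The least cost is $g_\cD(u)\in[0,\infty]$, and a representation that attains it is optimal. The vectors that have a representation with at most $k$ terms form the set $\Sigma_k(\cD)$, with $\Sigma_{-1}(\cD)=\emptyset$.
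\end{definition}

The function $g_\cD$ is the gauge of the compact convex set $\conv(\cD\cup\{0\})$. Thus, it is convex, positively homogeneous, lower semicontinuous, coercive, and attained when finite. An optimal representation can be chosen with positive coefficients and linearly independent vectors. Indeed, a relation $\sum_ib_iv_i=0$ among vectors with positive coefficients forces $\sum_ib_i=0$ by optimality, and one can move the coefficients along $b$ until one vanishes. Since $H$ is strictly convex and nonnegative, the fitted vector
\[
u_\cD(y)=\argmin_{u\in\R^M}\big(H(y-u)+\lambda g_\cD(u)\big)
\]
is well defined. Comparison with $u=0$ gives
\begin{equation}\label{Eq:Trivial}
g_\cD(u_\cD(y))\le H(y)/\lambda.
\end{equation}

\begin{lemma}\label{Lem:Stab}
Let $y_j\to y$, and let the dictionaries $\cD_j\subseteq\cD$ converge to $\cD$ in the Hausdorff distance. Then, $u_{\cD_j}(y_j)\to u_\cD(y)$ and $g_{\cD_j}(u_{\cD_j}(y_j))\to g_\cD(u_\cD(y))$. In particular, $u_\cD$ and $g_\cD\circ u_\cD$ are continuous.
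\end{lemma}
\begin{proof}
Take optimal representations of $u_{\cD_j}(y_j)$ with $M$ terms. By \eqref{Eq:Trivial}, every subsequence has a further subsequence along which all coefficients and vectors converge. Any representation over $\cD$ is a limit of representations over $\cD_j$ with the same coefficients. Therefore, the limit minimizes $H(y-\sum_ia_iv_i)+\lambda\sum_ia_i$ over $\cD$, which means that it is an optimal representation of $u_\cD(y)$.
\end{proof}

Let $\phi_n(z)=(\rho_n(x_m-z))_{m=1}^M$. The dictionary of \eqref{Pb:Main} is
\[
\cA=\{\pm\phi_n(z):1\le n\le N,\ z\in\R^d\}\cup\{0\},
\]
which is compact because $\rho_n\in\mathcal{C}_0(\R^d)$. We omit the subscript when $\cD=\cA$. A compact convex set contains the barycenters of its probability measures, so that
\[
\cB:=\conv\cA=\{\Phi w:\|w\|_\cM\le1\},\qquad g(u)=\min\{\|w\|_\cM:\Phi w=u\}.
\]
All solutions of \eqref{Pb:Main} therefore have the same norm $\Rh(y)=g(u(y))$.

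\begin{definition}
We denote by $K^+(y)$ the largest number of active kernels of an extreme point of the solution set of \eqref{Pb:Main}, and by $K^-(y)$ the smallest number of active kernels of any solution.
\end{definition}

The next proposition is the known representer theorem \cite{FJ,AU}, in the form that we need.

\begin{proposition}\label{Prop:Rep}
The solution set of \eqref{Pb:Main} is nonempty, convex, and weak*-compact. A solution is extreme if and only if its support is finite and the corresponding vectors $\phi_n(z_{n,l})$ are linearly independent. The functions $K^\pm$ are Borel, and $K^-\le K^+\le M$.
\end{proposition}
\begin{proof}
The solution set is $\{w:\Phi w=u(y),\ \|w\|_\cM\le\Rh(y)\}$ and $\Phi$ is weak*-continuous, which gives the first claim. Let $w$ be extreme, and let $A_1,\ldots,A_k$ be disjoint Borel sets of positive $|w|$-measure. Suppose that $\mu=\sum_ib_i\,w|_{A_i}$ is nonzero and that $\Phi\mu=0$. For small $\eta$, we have $\|w\pm\eta\mu\|_\cM=\|w\|_\cM\pm\eta\sum_ib_i|w|(A_i)$. The last sum vanishes by minimality, so $w\pm\eta\mu$ are both solutions, which is impossible. Hence, the vectors $\Phi(w|_{A_i})$ are independent. It follows that the support has at most $M$ points, with independent vectors. Conversely, if a solution with this property is the midpoint of two solutions, then the equality of the three norms forces both to be carried by its support. They coincide by independence.

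Finally, consider the triples $(y,a,v)\in\R^M\times[0,\infty)^k\times\cA^k$ with $u(y)=\sum_ia_iv_i$ and $\Rh(y)=\sum_ia_i$. They form a closed set, whose projection is $\{K^-\le k\}$. The relatively open subset where the $a_i$ are positive and the $v_i$ are independent projects onto the set of $y$ that have an extreme solution with $k$ kernels. Both projections are $\sigma$-compact.
\end{proof}

Our key tool is the map that keeps the residual fixed and dilates the fitted vector. Theorem \ref{Thm:Volume} shows that it expands volume by a factor of at least $1+t$ per active kernel. For the quadratic loss and a finite dictionary, this is the scaling that underlies the Steiner formula for polytopes \cite[Chapter 4]{Schneider}. The proof, in Appendix \ref{App:Volume}, requires no differentiability of the loss or of the kernels.

\begin{theorem}[Volume expansion]\label{Thm:Volume}
For every $t>0$ and every Borel function $F:\R^M\to[0,\infty]$,
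\begin{equation}\label{Eq:Volume}
\int_{\R^M}(1+t)^{K^+(y)}F\big(y+tu(y)\big)\,\mathrm{d}y\le\int_{\R^M}F(x)\,\mathrm{d}x.
\end{equation}
\end{theorem}

To use it, we need the size of the gTV unit ball. Let $h(\eta)$ be the logarithm of the least number of balls of radius $\eta$ in $\mathcal{C}(\Omega)$ that cover $\{f_w|_\Omega:\|w\|_\cM\le1\}$. The following estimates are of a standard kind (compare \cite{Kuhn} for the last one) and are proved in Appendix \ref{App:Entropy}.

\begin{proposition}\label{Prop:Entropy}
The entropy $h$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It is finite for every $\eta>0$.
\item If all $\rho_n$ are in $B^s_{1,\infty}(\R^d)$ with $s>d$, then $h(\eta)\le C\eta^{-d/s}$, where $C$ depends only on $d$, $s$, and $\max_n\|\rho_n\|_{B^s_{1,\infty}}$.
\item If all $\rho_n$ are Gaussian and $a\ge16$, then $h(a^{-2})\le C(\log a/\log\log a)^d\log a$, where $C$ depends only on $d$ and $\max_n\gamma_n$.
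\end{enumerate}
\end{proposition}

\section{Multiple-Kernel Regression with Noisy Data}

We can now state the main result. It applies to all extreme solutions at once.

\begin{theorem}[Sublinear representer theorem]\label{Thm:Main}
Let $\rho_1,\ldots,\rho_N\in\mathcal{C}_0(\R^d)$, let $\ell\ge0$ be strictly convex, and let $\lambda>0$. Let $y=\theta+\epsilon$, where $\theta\in\R^M$ is arbitrary and $\epsilon$ has a density. Then, for all $t,R>0$,
\begin{equation}\label{Eq:Moment}
\E\left[(1+t)^{K^+(y)}\mathbf{1}_{\{\Rh(y)\le R\}}\right]\le\Sh(tR\cB).
\end{equation}
Moreover, for all $\tau>0$,
\begin{equation}\label{Eq:Tail}
\Prob\big(K^+(y)>K_0+2\tau\ \text{ and }\ \Rh(y)\le R\big)\le\mathrm{e}^{-\tau}
\end{equation}
in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item\label{It:All} The noise is regular, $x_m\in\Omega$, and $K_0=2\inf_{\eta>0}\big(h(\eta)+2MR\eta/\sigma\big)$. For fixed kernels and fixed $R/\sigma$, this is $o(M)$.
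\item\label{It:Mono} The noise is Gaussian, the kernels are monotone, the $x_m\in\R^d$ are arbitrary, and $K_0=CR\sqrt{dM}/\sigma$ with an absolute constant $C$.
\item\label{It:Besov} The noise is Gaussian, $x_m\in\Omega$, all $\rho_n$ are in $B^s_{1,\infty}(\R^d)$ with $s>d$, and
\[
K_0=C\,(R^2M/\sigma^2)^{\frac{d}{2s+d}}.
\]
\item\label{It:Gauss} The noise is regular, $x_m\in\Omega$, the kernels are Gaussian, and
\[
K_0=C\left(\frac{\log a}{\log\log a}\right)^d,\qquad a=16+MR/\sigma.
\]
\end{enumerate}
The constants in \ref{It:Besov} and \ref{It:Gauss} depend only on the quantities listed in Proposition \ref{Prop:Entropy}.
\end{theorem}

\begin{proof}
We derive \eqref{Eq:Moment} from Theorem \ref{Thm:Volume} and then estimate its right-hand side for each noise model.

\textbf{Part 1: The Moment Bound.} Let $F$ be a Borel majorant of $x\mapsto\sup_{v\in tR\cB}q(x-\theta-v)$. If $\Rh(y)\le R$, then $tu(y)\in tR\cB$, so that $F(y+tu(y))\ge q(y-\theta)$. By \eqref{Eq:Volume},
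\[
\int_{\{\Rh\le R\}}(1+t)^{K^+(y)}q(y-\theta)\,\mathrm{d}y\le\int_{\R^M}F(x)\,\mathrm{d}x.
\]
This proves \eqref{Eq:Moment}. By Markov's inequality and $\log2>1/2$, the bound \eqref{Eq:Tail} holds as soon as
\begin{equation}\label{Eq:Criterion}
K_0\ge\frac{\log\Sh(tR\cB)}{\log(1+t)}\quad\text{for some }t\ge1.
\end{equation}

\textbf{Part 2: Regular Noise.} Let $q_0$ be the density of $\epsilon_1$, and let $V(x)$ be its variation on $(-\infty,x]$. We have $\sup_{|v|\le r}q_0(x-v)\le q_0(x)+V(x+r)-V(x-r)$, and the integral of the right-hand side is at most $1+2r/\sigma$. An axis-parallel cube of half-side $r$ in $\R^M$ thus has Shtarkov integral at most $\exp(2Mr/\sigma)$. The set $tR\cB$ is covered by $\mathrm{e}^{h(\eta)}$ such cubes with $r=tR\eta$. Consequently,
\begin{equation}\label{Eq:ShBV}
\log\Sh(tR\cB)\le h(\eta)+2tMR\eta/\sigma.
\end{equation}
The choice $t=1$ gives the value of $K_0$ in \ref{It:All}. It satisfies $\limsup_MK_0/M\le4R\eta/\sigma$ for every $\eta>0$, so it is $o(M)$. For \ref{It:Gauss}, we take $t=a$ and $\eta=a^{-2}$. The ratio in \eqref{Eq:Criterion} is then at most $(h(a^{-2})+2)/\log a$, and Proposition \ref{Prop:Entropy} applies.

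\textbf{Part 3: Gaussian Noise.} We take $t=1$. By the layer-cake formula, a shifted monotone kernel is an average of indicators of balls or of boxes, possibly empty. Hence, $\cB$ lies in the convex hull of $T_1\cup(-T_1)\cup T_2\cup(-T_2)$, where $T_1$ and $T_2$ are the sets in \ref{F:VC} for balls and boxes. Both contain $0$, so $\mathrm{w}(\cB)\le2\mathrm{w}(T_1)+2\mathrm{w}(T_2)\le C\sqrt{dM}$. Now \ref{F:Vitale} gives \ref{It:Mono}.

For \ref{It:Besov}, we combine a covering with local widths, as in \cite{Mourtada}. Put $b=R\sqrt M/\sigma$ and $\beta=d/s<1$. For every $\eta>0$, Proposition \ref{Prop:Entropy} provides a cover of $(R/\sigma)\cB$ by at most $\exp(C(b/\eta)^\beta)$ Euclidean balls of radius $\eta$. By \ref{F:Dudley}, the intersection of $(R/\sigma)\cB$ with one of these balls has width at most $C\int_0^{2\eta}(b/r)^{\beta/2}\mathrm{d}r\le C\eta(b/\eta)^{\beta/2}$. Subadditivity and \ref{F:Vitale} yield $\log\Sh(R\cB)\le C(b/\eta)^\beta+C\eta(b/\eta)^{\beta/2}$. With $\eta=b^{\beta/(2+\beta)}$, this becomes
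\begin{equation}\label{Eq:ShBesov}
\log\Sh(R\cB)\le C_0\,(R\sqrt M/\sigma)^{\frac{2d}{2s+d}},
\end{equation}
which proves \ref{It:Besov}.
\end{proof}

Three features of Theorem \ref{Thm:Main} matter in practice.
\begin{itemize}
\item The bounds \ref{It:Mono}--\ref{It:Gauss} do not depend on $N$. The bound \ref{It:Mono} does not depend on the widths of the kernels either.
\item If $\lambda$ is selected from a fixed list of $P$ values, for instance by cross-validation, then a union bound adds only $2\log P$ to $K_0$.
\item The quantity $\Rh$ is the $\ell_1$ norm of the kernel weights, and it can be bounded in advance. We always have $\Rh\le H(y)/\lambda$. If $\theta=\Phi w_0$, $\ell$ is differentiable, and $\lambda\ge2\max_{v\in\cA}\langle\nabla H(\epsilon),v\rangle$, then $\Rh\le3\|w_0\|_\cM$. Indeed, optimality and convexity give $\lambda\Rh-\lambda g(\theta)\le\langle\nabla H(\epsilon),u(y)-\theta\rangle\le\frac{\lambda}{2}(\Rh+g(\theta))$.
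\end{itemize}

For least squares, we can remove the condition on $\Rh$ and prove a converse. A lower bound requires that the data points fill the domain.

\begin{definition}
A design in $\Omega$ is $(\kappa,J)$-spread if every closed axis-parallel cube $Q\subseteq\Omega$ with $\vol(Q)\ge1/J$ contains at least $M\vol(Q)/\kappa$ data points.
\end{definition}

A regular grid is $(\kappa,cM)$-spread for suitable constants. An i.i.d.\ design whose density is bounded below on $\Omega$ is $(\kappa,cM/\log M)$-spread with probability tending to one. This follows from Chernoff's bound and a union bound over dyadic cubes, since every cube $Q$ contains a dyadic cube of volume at least $4^{-d}\vol(Q)$.

\begin{theorem}[Exact order of the number of kernels]\label{Thm:Exact}
Let $\ell(r)=r^2/2$, let the noise be Gaussian, let $x_m\in\Omega$, and fix $\kappa\ge2$. There are $c,C>0$, depending only on $d$, $\kappa$, and the kernels, such that
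\begin{equation}\label{Eq:Exact}
\Prob\big(cD\le K^-(y)\le K^+(y)\le CD\big)\ge1-C\mathrm{e}^{-cD}
\end{equation}
in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item The kernels are Bessel kernels, $s=\min_ns_n$, and
\[
D=(\sigma^2M/\lambda^2)^{\frac{d}{2s-d}}.
\]
The design is $(\kappa,D)$-spread, and $\theta=\Phi w_0$ with $(\|w_0\|_\cM^2M/\sigma^2)^{\frac{d}{2s+d}}\le\kappa D$.
\item The kernels are Gaussian, $M\ge16$, and
\[
D=(\log M/\log\log M)^d.
\]
The design is $(\kappa,M^{1/\kappa})$-spread, $M^{-\kappa}\le\lambda/\sigma\le M^{1/2-1/\kappa}$, and $\|\theta\|_\infty\le\sigma M^\kappa$.
\end{enumerate}
The lower bounds hold without the assumptions on $\theta$, and the upper bounds hold without the spread assumptions.
\end{theorem}

The proof is in Appendix \ref{App:Exact}. For fixed $\sigma$ and $w_0$ and a regular grid, the first case covers every $\lambda$ from the order $M^{1-s/d}$, where $D\asymp M$, up to the order $M^{d/(2s+d)}$, where $D\asymp M^{d/(2s+d)}$. At the latter end, the proof shows that $\Rh$ stays bounded with high probability. The rate in Theorem \ref{Thm:Main}\ref{It:Besov} is therefore attained. In the second case, $\Rh/\sigma$ is at most polynomial in $M$ with high probability, so the rate in Theorem \ref{Thm:Main}\ref{It:Gauss} is attained as well.

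\section{Discussion and Illustration}

\subsection{Role of the Noise}

Suppose that the kernels are H\"older continuous with exponent $\alpha\in(0,1]$. Then,
\begin{equation}\label{Eq:Dim}
\dim_{\mathrm{H}}\Sigma_k(\cA)\le k(1+d/\alpha),
\end{equation}
where $\dim_{\mathrm{H}}$ is the Hausdorff dimension. To see this, restrict the weights and positions to a bounded set and discretize them with steps $\eta$ and $\eta^{1/\alpha}$, respectively. The image is covered by $O(\eta^{-k(1+d/\alpha)})$ balls of radius $O(\eta)$, and $\Sigma_k(\cA)$ is a countable union of such images.

Now take the quadratic loss, distinct data points, and Bessel or Gaussian kernels. These kernels are strictly positive-definite, so $\cA$ spans $\R^M$ and $g$ is a norm. Let $k$ be the largest integer below $M/(1+d/\alpha)$. By \eqref{Eq:Dim}, the cone $\Sigma_k(\cA)$ is a null set. For any $R,\lambda>0$, we can thus pick $u\notin\Sigma_k(\cA)$ with $g(u)=R$ and set $y=u+\lambda p$ with $p\in\partial g(u)$. Then, $u(y)=u$, $\Rh(y)=R$, and $K^-(y)\ge M/(1+d/\alpha)$. Hence, no sublinear bound can hold for all $y$.

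\subsection{Examples}

The super-exponential kernels $\rho(x)=\exp(-\gamma\|x\|_\alpha^\alpha)$ of \cite{AU}, with $0<\alpha<2$, are monotone. When $d=1$, they also belong to $B^{1+\alpha}_{1,\infty}(\R)$. Indeed, a third difference of step $z$, with $|z|\le1$, is $O(|z|^\alpha)$ for $|x|\le4|z|$ and $O(|z|^3|x|^{\alpha-3})$ elsewhere, so its $L_1$ norm is $O(|z|^{1+\alpha})$. For the value $\alpha=1.99$ used in the experiments of \cite{AU}, the resulting exponent of $M$ is close to $1/7$. Table \ref{Tab} lists the bounds that replace $M$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{High-probability bounds on $K^+$ for Gaussian noise, fixed kernels, and fixed $R/\sigma$.}\label{Tab}
\begin{tabular}{llll}
\hline
Kernels & Design & Bound & Shown to be sharp\\
\hline
Any admissible family & in $\Omega$ & $o(M)$ & --\\
Monotone & in $\R^d$ & $O(\sqrt{dM})$ & --\\
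Super-exponential, $d=1$ & in $\Omega$ & $O(M^{1/(2\alpha+3)})$ & --\\
Bessel, least order $s$ & in $\Omega$ & $O(M^{d/(2s+d)})$ & yes\\
Gaussian & in $\Omega$ & $O((\log M/\log\log M)^d)$ & yes\\
\hline
\end{tabular}
\end{table}

\subsection{Uniqueness of the Solution}

Once the extreme solutions are much sparser than $M$, a generic design can tell them apart. The parameter count below is in the spirit of Sontag \cite{Sontag}, and Jiang \cite[Proposition 3]{Jiang} used it in this way for a single Gaussian kernel. (See \cite{Wang} for another route to uniqueness in Gaussian mixtures.) We adapt it to several kernels that may be singular at their centers.

\begin{proposition}\label{Prop:Unique}
Let $\rho_1,\ldots,\rho_N$ be linearly independent. Assume that they are all Gaussian, or that $d\ge2$ and they are all Bessel kernels. For almost every design in $(\R^d)^M$, the following holds for all $y$, $\lambda$, and $\ell$: if $2(d+2)K^+(y)<M$, then \eqref{Pb:Main} has exactly one solution.
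\end{proposition}
\begin{proof}
We first check that a finite sum $G=\sum_{z}\sum_nc_{n,z}\rho_n(\cdot-z)$ with $c\neq0$ is not the zero function. Choose a unit vector $e$ for which the numbers $\langle e,z\rangle$ are distinct. The Fourier transform of $G$ at $re$ is $\sum_zP_z(r)\mathrm{e}^{-\mathrm{i}r\langle e,z\rangle}$, where $P_z(r)=\sum_nc_{n,z}\widehat{\rho}_n(re)$. The kernels are radial and independent, so at least one of the analytic functions $P_z$ is nonzero. As $r\to\infty$, each nonzero $P_z$ is equivalent to a nonzero multiple of some $\mathrm{e}^{-ar^2}$ in the Gaussian case, or of some $r^{-a}$ in the Bessel case (by the binomial series). If $G=0$, then division by the slowest of these profiles gives a nontrivial trigonometric sum that tends to zero. This is impossible because such a sum has a positive mean square.

The function $G$ is continuous, and it is analytic on $\R^d$ or on the connected complement of its centers. Hence, any zero $x$ that is not a center has finite order, and there is a multi-index $\beta$ such that
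\begin{equation}\label{Eq:Zero}
\partial^\beta G(x)=0,\qquad\nabla\partial^\beta G(x)\ne0.
\end{equation}

Fix $L\ge1$, indices $n_1,\ldots,n_L$, a set $I\subseteq\{1,\ldots,M\}$ with $|I|>L(d+1)$, and multi-indices $(\beta_m)_{m\in I}$. Write $G=\sum_{l=1}^Lc_l\rho_{n_l}(\cdot-z_l)$. Consider the tuples $(c,z,(x_m)_{m\in I})$ such that, for each $m\in I$, the point $x_m$ is not a center and satisfies \eqref{Eq:Zero} with $\beta_m$. The $|I|$ equations have independent differentials, since the $m$th one is the only one to involve $x_m$. These tuples thus form a smooth manifold of dimension $L(d+1)+|I|(d-1)<|I|d$, whose projection on $(\R^d)^I$ is a null set. We discard the corresponding designs, for each of the countably many choices, as well as the designs with repeated points.

If there were two distinct extreme solutions, then their difference would give a nonzero $G$ with $L\le2K^+(y)$ terms that vanishes at every $x_m$. At least $M-L>L(d+1)$ data points are not centers, so the design would have been discarded. There is therefore a single extreme point, and the Krein--Milman theorem concludes the proof.
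\end{proof}

Theorem \ref{Thm:Exact}, applied conditionally on the design, now gives the following description of the solution set.

\begin{corollary}
Take kernels as in Proposition \ref{Prop:Unique}, the quadratic loss, Gaussian noise of fixed level, and a fixed ground truth $f_0=f_{w_0}$. Let the $x_m\in\Omega$ be i.i.d., independent of the noise, with a density bounded below on $\Omega$. With probability tending to one as $M\to\infty$, the solution of \eqref{Pb:Main} is unique, and its number of active kernels is within constant factors of
\begin{enumerate}[label=(\roman*)]
\item $M^{d/(2s+d)}$, for Bessel kernels of least order $s$ and $\lambda\asymp M^{d/(2s+d)}$;
\item $(\log M/\log\log M)^d$, for Gaussian kernels and $\lambda\asymp M^p$ with any fixed $p<1/2$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

With noisy data, the number of active kernels in gTV regression is governed by the size of the sampled gTV ball relative to the noise. We have proved this for all strictly convex losses of the residual, and we have found the exact order for least squares with Bessel or Gaussian kernels. Our results do not cover losses that are not functions of the residual, and the lower bounds are limited to least squares with Gaussian noise. The exact order for super-exponential kernels also remains to be determined.

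\appendix

\section{Proof of Theorem \ref{Thm:Volume}}\label{App:Volume}

\begin{proof}
Fix $t>0$ and set $S_\cD(y)=y+tu_\cD(y)$. We treat finite dictionaries, pass to the limit, and then localize the dictionary around an extreme solution.

\textbf{Part 1: Injectivity.} Since $H$ is finite and convex, the subdifferential sum rule shows that $u=u_\cD(y)$ if and only if $\partial H(y-u)\cap\lambda\partial g_\cD(u)\ne\emptyset$. By homogeneity, $\partial g_\cD((1+t)u)=\partial g_\cD(u)$. Because $S_\cD(y)-(1+t)u_\cD(y)=y-u_\cD(y)$, it follows that
\[
u_\cD(S_\cD(y))=(1+t)u_\cD(y).
\]
Thus, $S_\cD(y)$ determines $u_\cD(y)$ and hence $y$. The map $S_\cD$ is also continuous by Lemma \ref{Lem:Stab}. It is therefore a homeomorphism from each compact set onto its image, and it sends Borel sets to Borel sets.

\textbf{Part 2: Finite Dictionaries.} Let $\cD$ be finite, and let $I\subseteq\cD$ be linearly independent, with span $V_I$. Choose $e_I$ such that $\langle e_I,v\rangle=1$ for all $v\in I$. Let $Y_I$ be the set of $y$ such that $u_\cD(y)$ has an optimal representation $\sum_{v\in I}a_vv$ with all $a_v>0$. This set is Borel by Lemma \ref{Lem:Stab}.

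Take $y\in Y_I$, and write $u=u_\cD(y)$ and $r=y-u$. For small $b\in V_I$, the vector $u+b$ has a representation of cost $g_\cD(u)+\langle e_I,b\rangle$. Therefore, $H(r-b)+\lambda\langle e_I,b\rangle\ge H(r)$. This says that $r$ is a local minimizer, and hence the unique minimizer, of the strictly convex function $H-\lambda\langle e_I,\cdot\rangle$ on the coset $y+V_I$. So, $r$ depends only on the coset. On the intersection of $Y_I$ with this coset, $S_\cD$ is the dilation $y\mapsto r+(1+t)(y-r)$, which preserves the coset. By Fubini's theorem,
\begin{equation}\label{Eq:Finite}
\vol(S_\cD(A))=(1+t)^{|I|}\vol(A)\quad\text{for every Borel set }A\subseteq Y_I.
\end{equation}
The finitely many sets $Y_I$, including $Y_\emptyset$, cover $\R^M$.

\textbf{Part 3: Compact Dictionaries.} Let $\cD$ be any dictionary and let $k\ge0$. We claim that
\begin{equation}\label{Eq:Compact}
\vol(S_\cD(A))\ge(1+t)^k\vol(A)
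\end{equation}
for every Borel set $A$ on which $u_\cD(y)\notin\Sigma_{k-1}(\cD)$. By inner regularity, we may assume that $A$ is compact. Choose finite dictionaries $\cD_j\subseteq\cD$ that converge to $\cD$.

For large $j$, there is no $y\in A$ for which $u_{\cD_j}(y)$ has an optimal representation with fewer than $k$ terms. Otherwise, along a subsequence, such points $y_j$ would converge to some $y\in A$. The coefficients are bounded by \eqref{Eq:Trivial}, so Lemma \ref{Lem:Stab} and compactness would give $u_\cD(y)\in\Sigma_{k-1}(\cD)$.

For large $j$, we can thus partition $A$ into Borel subsets of the sets $Y_I$ of $\cD_j$ with $|I|\ge k$. By \eqref{Eq:Finite} and injectivity, $\vol(S_{\cD_j}(A))\ge(1+t)^k\vol(A)$. Lemma \ref{Lem:Stab} also implies that $S_{\cD_j}\to S_\cD$ uniformly on $A$. Hence, for each $\eta>0$, the $\eta$-neighborhood of the compact set $S_\cD(A)$ contains $S_{\cD_j}(A)$ for large $j$. Letting $\eta\to0$ proves \eqref{Eq:Compact}.

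\textbf{Part 4: Localization.} Consider the countable family of dictionaries obtained by intersecting $\cA$ with a finite union of closed balls with rational centers and radii. We claim that, if $K^+(y)=k$, then some $\cD$ in this family satisfies
\begin{equation}\label{Eq:Local}
u_\cD(y)=u(y)\quad\text{and}\quad u(y)\notin\Sigma_{k-1}(\cD).
\end{equation}
For $k=0$, take $\cD=\cA$. For $k\ge1$, Proposition \ref{Prop:Rep} gives an optimal representation $u(y)=\sum_{i=1}^ka_iv_i$ with $a_i>0$ and independent $v_i\in\cA$. Take dictionaries $\cD_j$ in the family that contain $\{v_1,\ldots,v_k\}$ and converge to this set. We have $g_{\cD_j}\ge g$, with equality at $u(y)$, so that $u_{\cD_j}(y)=u(y)$.

Suppose that $u(y)\in\Sigma_{k-1}(\cD_j)$ for all $j$. Choose $e$ with $\langle e,v_i\rangle=1$ for all $i$. For large $j$, we have $\langle e,\cdot\rangle\ge1/2$ on $\cD_j$, so every representation of $u(y)$ over $\cD_j$ costs at most $2\langle e,u(y)\rangle$. Passing to the limit along a subsequence, we express $u(y)$ with fewer than $k$ of the $v_i$. This contradicts their independence and proves \eqref{Eq:Local}.

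For each $\cD$, the condition \eqref{Eq:Local} defines a Borel set of $y$, because $\Sigma_{k-1}(\cD)$ is $\sigma$-compact. On this set, $S_\cD$ agrees with $S=S_\cA$. We partition a Borel set $A\subseteq\{K^+=k\}$ into countably many such pieces, apply \eqref{Eq:Compact} to each, and use the injectivity of $S$ to get $\vol(S(A))\ge(1+t)^k\vol(A)$. For a Borel set $X$, we take $A=S^{-1}(X)\cap\{K^+=k\}$ and sum over $k$. This gives \eqref{Eq:Volume} for $F=\mathbf{1}_X$. The general case follows by linearity and monotone convergence.
\end{proof}

\section{Proof of Proposition \ref{Prop:Entropy}}\label{App:Entropy}

\begin{proof}
Let $\|w\|_\cM\le1$.

(i) The function $f_w$ inherits any common bound and modulus of continuity of the $\rho_n$. The Arzel\`a--Ascoli theorem applies.

(ii) Young's inequality, applied to $\rho_n$ and to its finite differences, gives $\|f_w\|_{B^s_{1,\infty}}\le\max_n\|\rho_n\|_{B^s_{1,\infty}}$. We conclude with \ref{F:Besov}.

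(iii) Let $\gamma=\max_n\gamma_n$. The function $f_w$ is entire, and $|f_w(x+\mathrm{i}x')|\le\exp(\gamma\|x'\|_2^2)$. By Cauchy's estimates, its Taylor coefficients at $0$ satisfy $|c_\beta|\le\mathrm{e}^{\gamma dr^2}r^{-|\beta|}$ for all $r>0$. For an integer $j\ge4$, the choice $r=\sqrt j$ gives
\[
\sum_{|\beta|\ge j}|c_\beta|\le\mathrm{e}^{\gamma dj}(2/\sqrt j)^j\sum_\beta2^{-|\beta|}=2^d\big(2\mathrm{e}^{\gamma d}/\sqrt j\big)^j.
\]
This is at most $a^{-2}/2$ for $j=\lceil C\log a/\log\log a\rceil$ with $C$ large enough. There are at most $j^d$ coefficients with $|\beta|<j$, and each is bounded by $\mathrm{e}^{\gamma d}$. Rounding them to multiples of $a^{-2}j^{-d}$ adds an error of at most $a^{-2}/2$ on $\Omega$. Hence, $h(a^{-2})\le j^d\log(Ca^2j^d)\le Cj^d\log a$.
\end{proof}

\section{Proof of Theorem \ref{Thm:Exact}}\label{App:Exact}

In this appendix, $\ell(r)=r^2/2$ and the noise is Gaussian. The map $u$ is then the proximal map of $\lambda g$. It is firmly nonexpansive, and $y-u(y)\in\lambda\partial g(u(y))$. Since $g$ is even and sublinear, we have, for all $y,y',v$,
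\begin{equation}\label{Eq:Prox}
\|u(y)-u(y')\|_2^2\le\langle y-y',u(y)-u(y')\rangle,\qquad|\langle y-u(y),v\rangle|\le\lambda g(v).
\end{equation}

The lower bounds rest on the next lemma. Its first step is a version, for H\"older kernels, of the bound on the degrees of freedom in \cite{PP}.

\begin{lemma}\label{Lem:Lower}
Let the kernels be H\"older continuous with exponent $\alpha\in(0,1]$. Let $V\subseteq\R^M$ be a subspace of dimension $J\ge1$ such that
\begin{equation}\label{Eq:Cheap}
g(v)\le\frac{\sigma\sqrt J}{8\lambda}\|v\|_2\quad\text{for all }v\in V.
\end{equation}
Then, for every $\theta\in\R^M$, we have $\Prob\big((1+d/\alpha)K^-(y)\le J/64\big)\le2\mathrm{e}^{-J/80}$.
\end{lemma}
\begin{proof}
Let $Y=\{y:(1+d/\alpha)K^-(y)\le J/64\}$. By \eqref{Eq:Dim}, $\dim_{\mathrm{H}}u(Y)\le J/64$. The map $u$ is $1$-Lipschitz, so its Jacobian matrix $\mathrm{D}u$ exists almost everywhere and has norm at most one. Its rank is at most $J/64$ almost everywhere on $Y$. Otherwise, a fixed minor of some order $m>J/64$ would be nonzero on a subset of $Y$ of positive measure. By Fubini's theorem and the area formula \cite[Section 3.3]{EG} on an $m$-dimensional coordinate slice, a coordinate projection of $u(Y)$ would have positive measure in $\R^m$, which contradicts the dimension bound.

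Define $\Delta(\epsilon)=u(\theta+\epsilon)-u(\theta)$ and $T(\epsilon)=\epsilon-\Delta(\epsilon)/2$. The map $T$ is Lipschitz and injective. For almost every $\epsilon\in Y-\theta$, at most $J/64$ eigenvalues of $\mathrm{D}T$ differ from $1$, and they have modulus at least $1/2$. Thus, $|\det\mathrm{D}T|\ge2^{-J/64}$ there. By \eqref{Eq:Prox},
\[
\frac{q(T(\epsilon))}{q(\epsilon)}=\exp\left(\frac{4\langle\epsilon,\Delta\rangle-\|\Delta\|_2^2}{8\sigma^2}\right)\ge\exp\left(\frac{3\|\Delta\|_2^2}{8\sigma^2}\right).
\]

Let $v$ be the orthogonal projection of $\epsilon$ on $V$. The vector $\epsilon-\Delta$ is the difference of the residuals at $\theta+\epsilon$ and at $\theta$. Hence, \eqref{Eq:Prox} and \eqref{Eq:Cheap} give
\[
\|v\|_2^2=\langle\epsilon,v\rangle\le\langle\Delta,v\rangle+2\lambda g(v)\le\big(\|\Delta\|_2+\sigma\sqrt J/4\big)\|v\|_2.
\]
On the event $\mathcal{E}=\{\|v\|_2\ge\sigma\sqrt J/2\}$, we therefore have $\|\Delta\|_2\ge\sigma\sqrt J/4$. The area formula for $T$ yields
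\[
1\ge\int_{\R^M}q(T(\epsilon))\,|\det\mathrm{D}T(\epsilon)|\,\mathrm{d}\epsilon\ge2^{-J/64}\mathrm{e}^{3J/128}\,\Prob(\{y\in Y\}\cap\mathcal{E}).
\]
Since $(3-2\log2)/128>1/80$, the last probability is at most $\mathrm{e}^{-J/80}$. Finally, $\|v\|_2^2/\sigma^2$ is a $\chi^2$ variable with $J$ degrees of freedom, and Chernoff's bound gives $\Prob(\mathcal{E}^{\mathrm{c}})\le(\mathrm{e}^{3/4}/4)^{J/2}\le\mathrm{e}^{-J/80}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Exact}]
By enlarging $C$ in \eqref{Eq:Exact}, we may assume that $D$ exceeds any given constant.

\textbf{Part 1: Upper Bound for Bessel Kernels.} Put $\nu=2d/(2s+d)<1$, $R_0=\|w_0\|_\cM$, and $r_0=\sigma^2D/\lambda$. The definition of $D$ gives $(r_0\sqrt M/\sigma)^\nu=D$, and the assumption on $w_0$ reads $R_0\le\kappa^{1/\nu}r_0$. Let $r=Ar_0$, where $A\ge4\kappa^{1/\nu}$. Consider the concave function
\[
G(v)=\langle\epsilon,v\rangle-\tfrac12\|v\|_2^2-\lambda g(v)+2\lambda R_0.
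\]
Clearly, $G(0)\ge0$. Comparing the costs of $u(y)$ and $\theta$ and using $g(u(y))\ge g(u(y)-\theta)-R_0$, we also get $G(u(y)-\theta)\ge0$. If $g(u(y)-\theta)>r$, then the segment from $0$ to $u(y)-\theta$ contains a point $v$ with $g(v)=r$ and $G(v)\ge0$. In this case,
\[
\sup_{v\in r\cB}\big(\langle\epsilon,v\rangle-\tfrac12\|v\|_2^2\big)\ge\lambda(r-2R_0)\ge A\sigma^2D/2.
\]
By \eqref{Eq:Wills}, \eqref{Eq:ShBesov}, and Markov's inequality, this has probability at most $\exp(C_0A^\nu D-AD/2)$. We fix $A$ so large that this is at most $\mathrm{e}^{-D}$. Outside this event, $\Rh(y)\le r+R_0\le2Ar_0$. Theorem \ref{Thm:Main}\ref{It:Besov}, with $R=2Ar_0$ and $\tau=D$, gives $\Prob(K^+>CD)\le2\mathrm{e}^{-D}$.

\textbf{Part 2: Lower Bound for Bessel Kernels.} Let $\mathrm{L}$, with frequency response $b^{-1}(\gamma^2+\|\omega\|_2^2)^{s/2}$, be the operator of a kernel of order $s$. Fix a smooth function $\psi$ that is supported in $(0,1)^d$ and equals $1$ on $[1/4,3/4]^d$. For an integer $j\ge1$ and $k\in\{0,\ldots,j-1\}^d$, let $\psi_k(x)=\psi(jx-k)$. We claim that
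\begin{equation}\label{Eq:Bump}
\|\mathrm{L}\{\psi_k\}\|_{L_1}\le Cj^{s-d}.
\end{equation}
After rescaling, it suffices to bound, uniformly in $j$, the $L_1$ norm of the inverse Fourier transform of $(\gamma^2j^{-2}+\|\omega\|_2^2)^{s/2}\widehat\psi(\omega)$. Following \cite[Chapter V]{Stein}, we write
\[
\left(\frac{\gamma^2j^{-2}+\|\omega\|_2^2}{\gamma^2+\|\omega\|_2^2}\right)^{s/2}=\sum_{i\ge0}\binom{s/2}{i}(j^{-2}-1)^i\left(\frac{\gamma^2}{\gamma^2+\|\omega\|_2^2}\right)^i.
\]
The last fraction is the Fourier transform of a probability measure, and $\sum_i|\binom{s/2}{i}|<\infty$. Since $\mathrm{L}\{\psi\}$ is a Schwartz function, \eqref{Eq:Bump} follows.

Let $V$ consist of the vectors $v$ of samples of the functions $\sum_kc_k\psi_k$. If $(2j)^d\le D$, then the spread assumption gives $\|v\|_2^2\ge\kappa^{-1}M(2j)^{-d}\|c\|_2^2$. Hence, $V$ has dimension $J=j^d$ and, by \eqref{Eq:Bump},
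\[
g(v)\le Cj^{s-d}\sqrt J\,\|c\|_2\le Cj^{s-d/2}\sqrt{J/M}\,\|v\|_2.
\]
Since $\sigma\sqrt M/\lambda=(D^{1/d})^{s-d/2}$, the condition \eqref{Eq:Cheap} holds for $j=\lfloor c_1D^{1/d}\rfloor$ with a small enough constant $c_1\le1/2$. Then, $J\ge cD$, and Lemma \ref{Lem:Lower} gives the lower bound.

\textbf{Part 3: Upper Bound for Gaussian Kernels.} With probability at least $1-\mathrm{e}^{-M/2}$, we have $\|\epsilon\|_2^2\le4\sigma^2M$. In this case, \eqref{Eq:Trivial} gives $\Rh(y)\le(\|\theta\|_2^2+\|\epsilon\|_2^2)/\lambda\le5\sigma M^{3\kappa+1}$. We apply Theorem \ref{Thm:Main}\ref{It:Gauss} with this value of $R$ and with $\tau=D$. It gives $\Prob(K^+>CD)\le\mathrm{e}^{-D}+\mathrm{e}^{-M/2}\le C\mathrm{e}^{-D}$.

\textbf{Part 4: Lower Bound for Gaussian Kernels.} Write $\rho=\rho_1$ and $\gamma=\gamma_1$. For $j\ge2$ and coefficients $c_k$ indexed by $k\in\{0,\ldots,j-1\}^d$, set $P(x)=\sum_kc_k\exp(2\gamma\langle k,x\rangle/j)$. Then,
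\[
\rho(x)P(x)=\sum_kc_k\,\mathrm{e}^{\gamma\|k/j\|_2^2}\rho(x-k/j).
\]
Let $V$ consist of the vectors $v$ of samples of these functions, so that $g(v)\le\mathrm{e}^{\gamma d}\|c\|_1$.

Apply the map $r\mapsto\mathrm{e}^{2\gamma r/j}$ to each coordinate of $x\in\Omega$. In the new variables, $P$ is a polynomial of degree less than $j$ in each variable, and each variable ranges over a subinterval of $[1,\mathrm{e}^{2\gamma}]$ of length at least $2\gamma/j$. For $j$ equispaced nodes spanning this interval, the coefficients of each Lagrange polynomial have $\ell_1$ norm at most $(Cj^2)^j$. Tensor-product interpolation thus gives
\[
\|c\|_1\le j^d(Cj^2)^{dj}\,\|P\|_{\mathcal{C}(\Omega)}.
\]
The Markov inequality for polynomials and the chain rule bound each partial derivative of $P$ with respect to $x$ by $2\mathrm{e}^{2\gamma}j^2\|P\|_{\mathcal{C}(\Omega)}$ on $\Omega$. Hence, $|P|\ge\|P\|_{\mathcal{C}(\Omega)}/2$ on a cube in $\Omega$ of side $(4d\mathrm{e}^{2\gamma}j^2)^{-1}$.

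We take $j=\lfloor c_1\log M/\log\log M\rfloor$. For large $M$, this cube has volume at least $M^{-1/\kappa}$. The spread assumption and the bound $\rho\ge\mathrm{e}^{-\gamma d}$ on $\Omega$ then give $\|v\|_2^2\ge cMj^{-2d}\|P\|_{\mathcal{C}(\Omega)}^2$. It follows that $V$ has dimension $J=j^d$ and that
\[
g(v)\le j^{C_2j}M^{-1/2}\|v\|_2,
\]
where $C_2$ does not depend on $c_1$. For $c_1$ small enough and $M$ large, we have $j^{C_2j}\le M^{1/\kappa}/8\le\sigma\sqrt M/(8\lambda)$. Thus, \eqref{Eq:Cheap} holds with $J\ge cD$, and Lemma \ref{Lem:Lower} gives the lower bound.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AS} N. Aronszajn and K. T. Smith, \emph{Theory of Bessel potentials. I}, Ann. Inst. Fourier, 11 (1961).
\bibitem{AU} S. Aziznejad and M. Unser, \emph{Multi-kernel regression with sparsity constraint}, arXiv:1811.00836, 2018.
\bibitem{Bach} F. Bach, \emph{Breaking the curse of dimensionality with convex neural networks}, J. Mach. Learn. Res., 18 (2017).
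\bibitem{Bartolucci} F. Bartolucci, E. De Vito, L. Rosasco, and S. Vigogna, \emph{Understanding neural networks with reproducing kernel Banach spaces}, Appl. Comput. Harmon. Anal., 62 (2023).
\bibitem{Boyer} C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss, \emph{On representer theorems and convex regularization}, SIAM J. Optim., 29 (2019).
\bibitem{BC} K. Bredies and M. Carioni, \emph{Sparsity of solutions for variational inverse problems with finite-dimensional data}, Calc. Var. Partial Differential Equations, 59 (2020).
\bibitem{DBC} L. Del Grande, C. Brune, and M. Carioni, \emph{A dual certificate approach to sparsity in infinite-width shallow neural networks}, arXiv:2603.17785, 2026.
\bibitem{DP} V. Duval and G. Peyr\'e, \emph{Exact support recovery for sparse spikes deconvolution}, Found. Comput. Math., 15 (2015).
\bibitem{ET} D. E. Edmunds and H. Triebel, \emph{Function Spaces, Entropy Numbers, Differential Operators}, Cambridge University Press, 1996.
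\bibitem{EG} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, revised ed., CRC Press, 2015.
\bibitem{FJ} S. D. Fisher and J. W. Jerome, \emph{Spline solutions to $L^1$ extremal problems in one and several variables}, J. Approx. Theory, 13 (1975).
\bibitem{HSW} Y. Han, Y. Shen, and Y. Wu, \emph{Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions}, arXiv:2610.40566, 2026.
\bibitem{Jiang} H. Jiang, \emph{Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures}, arXiv:2610.01088, 2026.
\bibitem{Kuhn} T. K\"uhn, \emph{Covering numbers of Gaussian reproducing kernel Hilbert spaces}, J. Complexity, 27 (2011).
\bibitem{McMullen} P. McMullen, \emph{Inequalities between intrinsic volumes}, Monatsh. Math., 111 (1991).
\bibitem{MW} M. Meyer and M. Woodroofe, \emph{On the degrees of freedom in shape-restricted regression}, Ann. Statist., 28 (2000).
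\bibitem{Mourtada} J. Mourtada, \emph{Universal coding, intrinsic volumes, and metric complexity}, arXiv:2303.07279, 2023.
\bibitem{PW} Y. Polyanskiy and Y. Wu, \emph{Self-regularizing property of nonparametric maximum likelihood estimator in mixture models}, arXiv:2008.08244, 2020.
\bibitem{PP} C. Poon and G. Peyr\'e, \emph{Degrees of freedom for off-the-grid sparse estimation}, arXiv:1911.03577, 2019.
\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{Shtarkov} Yu. M. Shtarkov, \emph{Universal sequential coding of single messages}, Probl. Inf. Transm., 23 (1987).
\bibitem{Sontag} E. D. Sontag, \emph{For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification}, J. Nonlinear Sci., 12 (2002).
\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
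\bibitem{TT} R. J. Tibshirani and J. Taylor, \emph{Degrees of freedom in lasso problems}, Ann. Statist., 40 (2012).
\bibitem{Triebel} H. Triebel, \emph{Theory of Function Spaces}, Birkh\"auser, 1983.
\bibitem{UA} M. Unser and S. Aziznejad, \emph{Convex optimization in sums of Banach spaces}, Appl. Comput. Harmon. Anal., 56 (2022).
\bibitem{UFW} M. Unser, J. Fageot, and J. P. Ward, \emph{Splines are universal solutions of linear inverse problems with generalized TV regularization}, SIAM Rev., 59 (2017).
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{Vitale} R. A. Vitale, \emph{The Wills functional and Gaussian processes}, Ann. Probab., 24 (1996).
\bibitem{Wang} H. Wang, \emph{Almost-sure uniqueness of the Gaussian location NPMLE}, arXiv:2609.23903, 2026.
\bibitem{ZHT} H. Zou, T. Hastie, and R. Tibshirani, \emph{On the ``degrees of freedom'' of the lasso}, Ann. Statist., 35 (2007).
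\end{thebibliography}

\end{document}
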